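\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\sR}{\mathcal R}
\newcommand{\sC}{\mathcal C}
\newcommand{\sN}{\mathcal N}
\newcommand{\sD}{\mathcal D}
\newcommand{\pd}{\mathsf{pd}}
\newcommand{\pto}{\xrightarrow{\,p\,}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Prediction-Only Distillation in Ridge Regression:\\
A Short Proof of the Risk Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
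In prediction-only distillation, a ridge teacher labels fresh covariates, a ridge student is fitted to these labels, and the two predictors are combined affinely. Dang, Patil, and Rinaldo found deterministic equivalents for the resulting risks and the optimal mixing weight, without assuming a linear model for the response. We give a short, self-contained proof of their theorem. With the response appended to the covariates, the minimum of the ridge objective is the reciprocal of one resolvent entry. A single leave-one-out calculation approximates this entry, and perturbing the penalty then gives every quadratic function of the ridge estimator. The theorem follows by applying this once to the student and once to the teacher. The proof needs only fourth moments, does not require the two covariance matrices to commute, and gives an $L^1$ error bound of order $n^{-1/4}$ for the teacher risk, the student risk, and their residual correlation.
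\end{abstract}

\section{Introduction}

Self-distillation retrains a model on its own predictions. \citet{dpr} study the case in which the labeled data are gone, so that the student sees only the teacher's outputs on fresh covariates. Their main result, Theorem~3.2, gives the asymptotic risk of the best affine mixture of a ridge teacher and its student. From it they deduce that mixing strictly improves on the teacher for almost all penalties.

Their proof splits the teacher into a signal part and a residual part and treats the resulting terms separately. It uses an anisotropic resolvent law, a block linearization for products of two resolvents, and a differentiated trace equivalent. The residual is uncorrelated with the covariates but need not be independent of them, so the terms containing it need their own concentration argument. That argument and the formula for the teacher's risk are imported from \citet{dpr0}. This suggests a question:

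\begin{center}
\fbox{\parbox{0.8\textwidth}{\centering
Can one elementary estimate account for signal and residual,\\ and for teacher and student?}}
\end{center}

It can, if we estimate the minimum of the ridge objective and recover the minimizer afterward. In the objective, the response is just one more coordinate of the data vector. One coordinate cannot spoil the concentration of a high-dimensional quadratic form, however it depends on the others. The contributions, in the order in which they appear, are the following.

\begin{itemize}
\item \textbf{Quadratic functions of one ridge fit (Section~\ref{sec:one}).}
We derive the equivalent of any quadratic function of a ridge estimator from one resolvent entry (Proposition~\ref{prop:one}). No local law, block linearization, complex analysis, or signal--residual expansion is used.

\item \textbf{The risk asymptotics (Section~\ref{sec:main}).}
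Two applications of the proposition give the theorem of \citet{dpr}, under weaker hypotheses (Theorem~\ref{thm:main}).

\item \textbf{Strict improvement (Section~\ref{sec:strict}).}
Their bounds on the number of exceptional penalties carry over to covariances that do not commute (Corollary~\ref{cor:strict}).
\end{itemize}

All proofs are in the supplement. Beyond elementary linear algebra, calculus, and H\"older's inequality, they use only the Efron--Stein inequality.

\section{Related work}

\textbf{Distillation in linear regression.}
The model, the formulas for commuting covariances, and the strict improvement results are due to \citet{dpr}. We know of no other proof of their theorem. Pure distillation on fresh covariates was analyzed earlier by \citet{ildiz} and \citet{moniri}. Applying a one-stage description of the estimator twice is also the strategy of \citet{ildiz}. For a well-specified model, the mean and covariance in Proposition~\ref{prop:one} are those of the known Gaussian sequence approximation to ridge regression \citep{hanxu}.

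\textbf{Misspecified responses.}
\citet{patildu} handle a dependent residual with dedicated concentration lemmas, and \citet{young} compare resolvent statistics with response-dependent probes by a replacement argument. The closest idea to ours is that of \citet[Appendix~B]{wei}. They append the residual as a feature of vanishing scale, which reduces to noiseless regression, and they work under a local law hypothesis. We append the response itself at unit scale and use the classical description of regression through the inverse of a joint second-moment matrix. The estimate that this requires is simple enough to prove in full.

\textbf{Resolvent methods.}
Lemma~\ref{lem:res} is proved by the standard leave-one-out method of \citet{sb}. It is well known that this method needs only concentration of quadratic forms \citep{baizhou,yaskov}; see \citet{ekk} for the use of Efron--Stein and \citet{lc} for the passage through the expected resolvent. Differentiating in a perturbation of the penalty is also standard \citep{hastie}, and we justify it by the difference-quotient argument known in statistical mechanics as Griffiths' lemma. \citet{sd} prove sharper bounds for one and two resolvents of the design, with deterministic test matrices, under fourth moments. Our contribution is the reduction of the whole distillation theorem to one scalar estimate of this standard kind.

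\section{Ridge regression}
\label{sec:ridge}

We first describe the model, then state a result for a single ridge fit, and finally state the risk asymptotics.

\subsection{Setup and preliminaries}

Let $(x_i,y_i)_{i\le n_t}$ be i.i.d.\ copies of $(x,y)\in\RR^p\times\RR$. Let $(\tilde x_i)_{i\le n_s}$ be i.i.d.\ copies of $\tilde x\in\RR^p$, independent of the first sample. For fixed $\lambda_t,\lambda_s>0$, the teacher $\theta_t$ and the pure-distilled student $\theta_s$ minimize, respectively,
\[
\frac1{n_t}\sum_{i}(y_i-x_i^\top\theta)^2+\lambda_t\|\theta\|^2
\qquad\text{and}\qquad
\frac1{n_s}\sum_{i}(\tilde x_i^\top\theta_t-\tilde x_i^\top\theta)^2+\lambda_s\|\theta\|^2 .
\]
With $\E_0$ denoting expectation over an independent test pair $(x,y)$, put
\[
R=\E_0(y-x^\top\theta_t)^2,\quad
R_{\pd}=\E_0(y-x^\top\theta_s)^2,\quad
C=\E_0\big[(y-x^\top\theta_t)(y-x^\top\theta_s)\big].
\]
Write $N=R-C$ and $D=R+R_{\pd}-2C$. The mixture $(1-\xi)\theta_t+\xi\theta_s$ has risk $R-2\xi N+\xi^2D$. Let $R^\star$ be its minimum over $\xi\in\RR$ and $\xi^\star$ a minimizer. When $D>0$,
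\begin{equation}\label{eq:oracle}
\xi^\star=N/D,\qquad R^\star=R-N^2/D .
\end{equation}

\subsection{Quadratic functions of one ridge fit}
\label{sec:one}

Consider any ridge estimator $\hat\theta$ with penalty $\lambda>0$, fitted to $n$ i.i.d.\ copies of a pair $(x,y)$. Let $\Sigma=\E xx^\top$ and $L(\theta)=\E(y-x^\top\theta)^2$. Define $\kappa>0$ and $G$ by
\begin{equation}\label{eq:kappa}
\frac\lambda\kappa+\frac1n\tr(\Sigma G)=1,\qquad G=(\Sigma+\kappa I)^{-1}.
\end{equation}
The left side decreases strictly from $\infty$ to $0$ as $\kappa$ grows, so there is exactly one solution. Set
\begin{equation}\label{eq:muV}
\tau=\frac1n\tr(\Sigma^2G^2),\qquad
\mu=G\,\E[xy],\qquad
V=\frac{L(\mu)}{n(1-\tau)}\,\Sigma G^2 .
\end{equation}
For a square matrix $A$ of size $p+1$, let $A^\circ$ be its upper left $p\times p$ block. The next result says that a quadratic function of $\hat\theta$ is close to its average under a distribution with mean $\mu$ and covariance $V$.

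\begin{proposition}[Quadratic functions of a ridge estimator]\label{prop:one}
Let $x=\Sigma^{1/2}z$, where $z$ has independent entries of mean $0$ and variance $1$. Suppose that $p/n$, $\|\Sigma\|$, $\max_j\E z_j^4$, $\E y^4$, $\lambda$, and $1/\lambda$ are at most $K$. Let $g(\theta)=\binom\theta1^{\!\top}A\binom\theta1$, with $A$ deterministic and symmetric. Then
\[
\E\,\big|g(\hat\theta)-g(\mu)-\tr(A^\circ V)\big|\le c_K\|A\|\,n^{-1/4},
\]
where $c_K$ depends only on $K$.
\end{proposition}

\subsection{Proportional asymptotics}
\label{sec:main}

\begin{assumption}[Data distribution]\label{as}
The following hold, with bounds uniform in $p$.
\begin{enumerate}
\item[(a)] $x=\Sigma_t^{1/2}z$ and $\tilde x=\Sigma_s^{1/2}\tilde z$, where each of $z$ and $\tilde z$ has independent entries with mean $0$, variance $1$, and bounded fourth moments.
\item[(b)] $\Sigma_t$ and $\Sigma_s$ are deterministic, with spectra in a compact subset of $(0,\infty)$.
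\item[(c)] $\E y^4$ is bounded.
\end{enumerate}
\end{assumption}

\citet{dpr} assume in addition that the entries are identically distributed, that moments of some order above four are bounded, that $\E y=0$, and that $\Sigma_t$ and $\Sigma_s$ commute.

\textbf{Key quantities and notation.}
Let $\beta=\Sigma_t^{-1}\E[xy]$, $\sigma^2=\E(y-x^\top\beta)^2$, and $r^2=\|\beta\|^2$. Define $(\kappa_t,G_t,\tau_t)$ from $(\Sigma_t,n_t,\lambda_t)$, and $(\kappa_s,G_s,\tau_s)$ from $(\Sigma_s,n_s,\lambda_s)$, as in \eqref{eq:kappa} and \eqref{eq:muV}. Put
\begin{gather*}
b_t=\frac1{1-\tau_t},\qquad
b_s=\frac{\tr(\Sigma_t\Sigma_sG_s^2)}{n_s(1-\tau_s)},\qquad
W=G_s(\Sigma_t+b_s\Sigma_s)G_s,\\
\sR=b_t\big(\sigma^2+\kappa_t^2\beta^\top\Sigma_tG_t^2\beta\big),\qquad
\mu_t=(I-\kappa_tG_t)\beta,\qquad
V_t=\frac{\sR}{n_t}\,\Sigma_tG_t^2,
\end{gather*}
and
\begin{equation}\label{eq:ND}
\sN=\kappa_s\big\{(\mu_t-\beta)^\top\Sigma_tG_s\mu_t+\tr(\Sigma_tG_sV_t)\big\},\qquad
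\sD=\kappa_s^2\big\{\mu_t^\top W\mu_t+\tr(WV_t)\big\}.
\end{equation}
Finally, let $\sC=\sR-\sN$ and $\sR_{\pd}=\sD-\sR+2\sC$.

\begin{theorem}[Risk asymptotics]\label{thm:main}
Under Assumption~\ref{as}, let $n_t,n_s,p\to\infty$ with $p/n_t$ and $p/n_s$ bounded away from $0$ and $\infty$. Then
\begin{equation}\label{eq:main}
\E|R-\sR|+\E|R_{\pd}-\sR_{\pd}|+\E|C-\sC|=O\big(n_t^{-1/4}+n_s^{-1/4}\big).
\end{equation}
In particular, all three differences tend to $0$ in probability. If $r^2+\sigma^2>0$, then $\sD>0$ and
\[
R^\star-\sR^\star\pto0,\qquad\text{where }\sR^\star=\sR-\sN^2/\sD .
\]
If $r^2+\sigma^2$ is fixed and positive, or more generally bounded away from $0$, then also $\xi^\star-\sN/\sD\pto0$.
\end{theorem}

To compare with \citet[Theorem~3.2]{dpr}, suppose that the covariances commute, and use their notation
\[
q_{i,j}=\beta^\top G_t^iG_s^j\Sigma_t\beta,\qquad
\tilde q_{i,j}=\beta^\top G_t^iG_s^j\Sigma_s\beta,\qquad
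t_{i,j}=\tr(\Sigma_t^2G_t^iG_s^j)/n_t .
\]
Using $b_t=1+b_tt_{2,0}$ and substituting $\mu_t$ and $V_t$ into \eqref{eq:ND} gives
\begin{align*}
\sR&=b_t(\sigma^2+\kappa_t^2q_{2,0})=\sigma^2+\kappa_t^2b_tq_{2,0}+\sigma^2b_tt_{2,0},\\
\sN&=\kappa_s\big\{-\kappa_tq_{1,1}+\kappa_t^2q_{2,1}+\sR\,t_{2,1}\big\},\\
\sD&=\kappa_s^2\big\{q_{0,2}+b_s\tilde q_{0,2}-2\kappa_t(q_{1,2}+b_s\tilde q_{1,2})+\kappa_t^2(q_{2,2}+b_s\tilde q_{2,2})\\
&\qquad\quad+\sR\big(t_{2,2}+b_s\tr(\Sigma_t\Sigma_sG_t^2G_s^2)/n_t\big)\big\}.
\end{align*}
These are exactly their formulas.

For the claim about $\xi^\star$, their condition $r^2+\sigma^2>0$ has to be understood uniformly in $p$, as we have stated it. For example, let $y$ be symmetric and independent of $x$, with $|y|=1$ with probability $n_t^{-2}$ and $y=0$ otherwise. Then $\sigma^2>0$, but with probability tending to one both predictors vanish and every $\xi$ is optimal.

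\section{Strict improvement}
\label{sec:strict}

Fix the dimensions and suppose $r^2+\sigma^2>0$. Then $\sR^\star<\sR$ exactly when $\sN\ne0$. Let $\tilde\sigma_1<\dots<\tilde\sigma_k$ be the distinct eigenvalues of $\Sigma_s$, with spectral projections $\Pi_j$. By \eqref{eq:ND},
\begin{equation}\label{eq:d}
\sN=\kappa_s\sum_{j=1}^k\frac{d_j}{\tilde\sigma_j+\kappa_s},\qquad
d_j=(\mu_t-\beta)^\top\Sigma_t\Pi_j\mu_t+\tr(\Sigma_t\Pi_jV_t),
\end{equation}
and the $d_j$ do not depend on $\lambda_s$. This gives Propositions~4.1 and~4.2 of \citet{dpr} without commutativity.

\begin{corollary}[Number of ties]\label{cor:strict}
Let $\Sigma_t$ have $m$ distinct eigenvalues. There are at most $4m-1$ values of $\lambda_t$ at which all $d_j$ vanish. For any other $\lambda_t$, the number of $\lambda_s>0$ with $\sR^\star=\sR$ is at most the number of sign changes among the nonzero terms of $(d_1,\dots,d_k)$.
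\end{corollary}

\section{Discussion}

The proof uses the distribution of the data only through the two moment bounds in \eqref{eq:mom}. These hold whatever the dependence between $y$ and $x$, which is why misspecification needs no separate treatment. Each application of Proposition~\ref{prop:one} involves one population covariance and an arbitrary matrix $A$, which is why commutativity is not needed.

The exponent $1/4$ comes from a difference quotient, and we do not claim that it is sharp. The constants grow as the penalties tend to zero, so the argument does not reach the ridgeless case, which also lies outside the original theorem.

\clearpage
\appendix
\begin{center}\Large\bf Supplement\end{center}

\section{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|U\|_{L^q}=(\E|U|^q)^{1/q}$. The last coordinate vector of $\RR^{p+1}$ is $e$. In Sections~\ref{app:pre}--\ref{app:prop} we work under the hypotheses of Proposition~\ref{prop:one}, and constants in $\lesssim$ and $O(\cdot)$ depend only on $K$. In Section~\ref{app:thm} they depend only on the penalties and the bounds assumed in Theorem~\ref{thm:main}. For matrices, $O(\cdot)$ refers to the operator norm.

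\section{Proofs in Section~\ref{sec:ridge}}

\subsection{Preliminaries}
\label{app:pre}

Append the response to the covariates:
\[
w=\binom{x}{-y},\qquad S=\E ww^\top,\qquad \hat S=\frac1n\sum_{i=1}^nw_iw_i^\top .
\]
Then $S^\circ=\Sigma$. For $u=\binom\theta1$ we have $u^\top Su=L(\theta)$, while $u^\top\hat Su$ is the training error $\hat L(\theta)=n^{-1}\sum_i(y_i-x_i^\top\theta)^2$.

For every deterministic vector $v$ and deterministic symmetric matrix $B$,
\begin{equation}\label{eq:mom}
\|v^\top w\|_{L^4}\lesssim\|v\|,\qquad
\big\|w^\top Bw-\tr(\Sigma B^\circ)\big\|_{L^2}\lesssim\sqrt n\,\|B\| .
\end{equation}
Indeed, for symmetric $M$, independence of the entries of $z$ gives
\[
\Var(z^\top Mz)=2\sum_{j\ne l}M_{jl}^2+\sum_j(\E z_j^4-1)M_{jj}^2\lesssim\tr(M^2).
\]
Taking $M$ of rank one and using $\E y^4\le K$ gives the first bound, and hence $\|S\|\lesssim1$. Taking $M=\Sigma^{1/2}B^\circ\Sigma^{1/2}$ gives the second bound with $x^\top B^\circ x$ in place of $w^\top Bw$. These two forms differ by $y\,v^\top w$ for some $v$ with $\|v\|\le2\|B\|$, and this product has $L^2$ norm $O(\|B\|)$ by the first bound.

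We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{blm}. If $U,U_1,\dots,U_n$ are square-integrable functions of independent variables $w_1,\dots,w_n$, and $U_i$ does not depend on $w_i$, then $\Var U\le\sum_i\E(U-U_i)^2$.

\subsection{A deterministic equivalent for one resolvent entry}

Let $P$ be a deterministic symmetric matrix of size $p+1$ with $P\succeq(\lambda/2)I$. For $a\ge0$, put
\begin{equation}\label{eq:phi}
\varphi(a)=a+\frac an\tr\big(\Sigma(a\Sigma+P^\circ)^{-1}\big)
=a+\frac1n\sum_{j=1}^p\frac{a\nu_j}{1+a\nu_j},
\end{equation}
where the $\nu_j\ge0$ are the eigenvalues of $(P^\circ)^{-1/2}\Sigma(P^\circ)^{-1/2}$. Since $\varphi(0)=0$ and $\varphi'\ge1$, the equation $\varphi(a)=1$ has a unique solution, which lies in $(0,1]$.

\begin{lemma}[One resolvent entry]\label{lem:res}
If $\varphi(a)=1$, then
$\big\|e^\top(\hat S+P)^{-1}e-e^\top(aS+P)^{-1}e\big\|_{L^2}\lesssim n^{-1/2}$.
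\end{lemma}

\begin{proof}
Every inverse matrix in this proof has norm at most $2/\lambda$. Let $Q=(\hat S+P)^{-1}$ and $Q_-=(\hat S-w_1w_1^\top/n+P)^{-1}$. Since $Q_-$ is independent of $w_1$, we may apply \eqref{eq:mom} conditionally on it. The Sherman--Morrison formula gives
\[
Qw_1=\alpha Q_-w_1,\qquad
Q_--Q=\frac\alpha n\,Q_-w_1w_1^\top Q_-,\qquad
\alpha=\frac1{1+w_1^\top Q_-w_1/n}\in(0,1].
\]

\emph{Fluctuations.}
For a unit vector $v$, the first bound in \eqref{eq:mom} and then Efron--Stein give
\begin{equation}\label{eq:fluc}
\|v^\top(Q_--Q)v\|_{L^2}\lesssim n^{-1},\qquad
\|v^\top(Q-\E Q)v\|_{L^2}\lesssim n^{-1/2}.
\end{equation}
Expanding $\Sigma$ in its eigenbasis and using $\tr\Sigma\lesssim n$, we obtain $\|n^{-1}\tr(\Sigma(Q_--\E Q)^\circ)\|_{L^2}\lesssim n^{-1/2}$. Combine this with the second bound in \eqref{eq:mom} for $B=Q_-$. Since $t\mapsto1/(1+t)$ is $1$-Lipschitz on $[0,\infty)$,
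\[
\|\alpha-\bar a\|_{L^2}\lesssim n^{-1/2},\qquad\text{where }
\bar a=\frac1{1+\tr(\Sigma\,\E Q^\circ)/n}\in(0,1].
\]

\emph{The mean.}
By exchangeability of the observations,
\[
I-(\E Q)P=\E[Q\hat S]=\E[\alpha Q_-w_1w_1^\top]
=\bar a(\E Q_-)S+\E\big[(\alpha-\bar a)Q_-w_1w_1^\top\big].
\]
The last term is $O(n^{-1/2})$: test it against two unit vectors, and use \eqref{eq:mom} and H\"older's inequality with exponents $2,4,4$. Also $\E Q_-=\E Q+O(n^{-1})$ by \eqref{eq:fluc}. Thus $(\E Q)(\bar aS+P)=I+O(n^{-1/2})$, and so
\begin{equation}\label{eq:mean}
\E Q=(\bar aS+P)^{-1}+O(n^{-1/2}).
\end{equation}

\emph{The scalar equation.}
By the block inverse formula, $((\bar aS+P)^{-1})^\circ-(\bar a\Sigma+P^\circ)^{-1}$ has rank at most one, and its norm is at most $4/\lambda$. The definition of $\bar a$ and \eqref{eq:mean} therefore give
\[
1=\bar a+\frac{\bar a}n\tr(\Sigma\,\E Q^\circ)=\varphi(\bar a)+O(n^{-1/2}).
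\]
As $\varphi'\ge1$, we get $|\bar a-a|\lesssim n^{-1/2}$. Since $\|S\|\lesssim1$, we may replace $\bar a$ by $a$ in \eqref{eq:mean}. Now apply \eqref{eq:fluc} with $v=e$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}
\label{app:prop}

\begin{proof}
By scaling, assume $\|A\|=1$. For $|h|\le\lambda/2$, let $P_h=\lambda I+hA$, and let $a(h)$ solve $\varphi(a)=1$ for $P=P_h$.

\emph{The minimum of the perturbed objective.}
For $M\succ0$, Cauchy--Schwarz shows that $\min\{u^\top Mu:e^\top u=1\}=1/(e^\top M^{-1}e)$, attained at $u=M^{-1}e/(e^\top M^{-1}e)$. Hence
\begin{align*}
f(h)&:=\min_\theta\big\{\hat L(\theta)+\lambda(\|\theta\|^2+1)+hg(\theta)\big\}
=\frac1{e^\top(\hat S+P_h)^{-1}e},\\
F(h)&:=\min_\theta\big\{a(h)L(\theta)+\lambda(\|\theta\|^2+1)+hg(\theta)\big\}
=\frac1{e^\top(a(h)S+P_h)^{-1}e}.
\end{align*}
Both are positive, and taking $\theta=0$ shows that $\|f(h)\|_{L^2}\lesssim1$ and $F(h)\lesssim1$. Since $|f-F|=fF\,|1/f-1/F|$, Lemma~\ref{lem:res} and Cauchy--Schwarz give
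\begin{equation}\label{eq:value}
\E|f(h)-F(h)|\lesssim n^{-1/2}.
\end{equation}

\emph{The derivatives of $F$.}
For $a\in[0,1]$ and $|h|\le\lambda/2$, the first and second partial derivatives of $\varphi$ in $(a,h)$ are $O(1)$, because differentiating the trace term in \eqref{eq:phi} produces $n^{-1}$ times traces of products of bounded $p\times p$ matrices. As $\partial_a\varphi\ge1$, implicit differentiation gives $|a'|+|a''|\lesssim1$. So $1/F=e^\top(a(h)S+P_h)^{-1}e$ has bounded first and second derivatives. Since $F\lesssim1$, it follows that $|F''|\lesssim1$.

Comparing \eqref{eq:phi} with \eqref{eq:kappa} shows that $a(0)=\lambda/\kappa$. Thus $(a(0)\Sigma+\lambda I)^{-1}=G/a(0)$, and the minimizer in $F(0)$ is $\mu$. Write $\varphi(a(h))=1$ as
\[
\frac1{a(h)}=1+\frac1n\tr\big(\Sigma(a(h)\Sigma+\lambda I+hA^\circ)^{-1}\big).
\]
Differentiating at $h=0$ and multiplying by $-a(0)^2$ gives $a'(0)=\tau a'(0)+\tr(A^\circ\Sigma G^2)/n$. Differentiating the resolvent expression for $F$, and using the formula for the minimizer, now yields
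\[
F'(0)=\binom\mu1^{\!\top}\big(A+a'(0)S\big)\binom\mu1
=g(\mu)+a'(0)L(\mu)=g(\mu)+\tr(A^\circ V).
\]

\emph{From the minimum to the minimizer.}
The minimizer in $f(0)$ is $\hat\theta$. Using it as a trial point gives $f(\pm h)\le f(0)\pm hg(\hat\theta)$. Thus, for $0<h\le\lambda/2$,
\[
\frac{f(h)-f(0)}h\ \le\ g(\hat\theta)\ \le\ \frac{f(0)-f(-h)}h .
\]
By \eqref{eq:value} and $|F''|\lesssim1$, both outer terms are within $O(h+n^{-1/2}/h)$ of $F'(0)$ in $L^1$. Take $h=\lambda n^{-1/4}/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
For either sample, \eqref{eq:kappa} gives $\lambda\le\kappa\le\lambda+\tr(\Sigma)/n$ and $1-\tau\ge1-\tr(\Sigma G)/n=\lambda/\kappa$. Also $\beta^\top\Sigma_t\beta+\sigma^2=\E y^2$. Hence $\kappa_t$, $\kappa_s$, $b_t$, $b_s$, $\|G_t\|$, $\|G_s\|$, $\|W\|$, $r$, and $\sigma$ are all $O(1)$. Since $\E[x(y-x^\top\beta)]=0$,
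\begin{gather*}
R=\sigma^2+(\theta_t-\beta)^\top\Sigma_t(\theta_t-\beta),\\
N=(\theta_t-\beta)^\top\Sigma_t(\theta_t-\theta_s),\qquad
D=(\theta_t-\theta_s)^\top\Sigma_t(\theta_t-\theta_s).
\end{gather*}

\emph{The student.}
Let $\rho=1+\|\theta_t\|$. Comparing the teacher's objective at $\theta_t$ and at $0$ gives $\lambda_t\E\|\theta_t\|^2\le\E y^2$, so $\E\rho^2\lesssim1$. Condition on the labeled sample. Then $\theta_s/\rho$ is the ridge estimator for the pair $(\tilde x,\tilde x^\top\theta_t/\rho)$. By the first bound in \eqref{eq:mom}, applied to $(\tilde x,0)$, this response has bounded fourth moment. So Proposition~\ref{prop:one} applies with a nonrandom $K$. Moreover, $N/\rho^2$ and $D/\rho^2$ are of the form $g(\theta_s/\rho)$ with $\|A\|\lesssim1$.

After we undo the scaling, the mean and covariance in \eqref{eq:muV} satisfy
\[
\mu_s=\theta_t-\kappa_sG_s\theta_t,\qquad
\tr(\Sigma_tV_s)=b_s\kappa_s^2\,\theta_t^\top G_s\Sigma_sG_s\theta_t,
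\]
and the conditional $L^1$ errors are $O(\rho^2n_s^{-1/4})$. Averaging over the labeled sample gives
\begin{equation}\label{eq:student}
\E\big|N-\kappa_s(\theta_t-\beta)^\top\Sigma_tG_s\theta_t\big|
+\E\big|D-\kappa_s^2\,\theta_t^\top W\theta_t\big|\lesssim n_s^{-1/4}.
\end{equation}

\emph{The teacher.}
For the labeled sample, \eqref{eq:muV} gives $\mu=\mu_t$, $L(\mu)=(1-\tau_t)\sR$, and $V=V_t$. The risk $R$ and the two approximations in \eqref{eq:student} are quadratic functions of $\theta_t$ with $\|A\|\lesssim1$. (Replacing $\Sigma_tG_s$ by its symmetric part in the quadratic term changes neither that term nor its trace against $V_t$.) By Proposition~\ref{prop:one}, they are within $O(n_t^{-1/4})$ in $L^1$ of
\[
L(\mu_t)+\tr(\Sigma_tV_t)=(1-\tau_t)\sR+\tau_t\sR=\sR,\qquad \sN,\qquad\text{and}\qquad\sD,
\]
respectively. Since $C=R-N$ and $R_{\pd}=D-R+2C$, this proves \eqref{eq:main}.

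\emph{The optimal mixture.}
Let $\omega=r^2+\sigma^2$. The eigenvalues of $\Sigma_tG_t^2$ and of $W\succeq G_s\Sigma_tG_s$ are bounded away from $0$, as is $p/n_t$. The definitions therefore give
\[
\omega\lesssim\sR\lesssim\omega,\qquad |\sN|\lesssim\omega,\qquad
\sD\ge\kappa_s^2\tr(WV_t)\gtrsim\omega .
\]
So $\sD>0$ when $\omega>0$. Fix $\delta>0$. Along the indices with $\omega\ge\delta$, the denominator $\sD$ is bounded away from $0$, and \eqref{eq:oracle} and \eqref{eq:main} give both $\xi^\star-\sN/\sD\pto0$ and $R^\star-\sR^\star\pto0$. Along those with $0<\omega<\delta$, we have $0\le R^\star\le R$ and $|\sR^\star|\lesssim\delta$, so $\E|R^\star-\sR^\star|\lesssim\delta+o(1)$. Letting $\delta\downarrow0$ proves the claim about $R^\star$ in general.
\end{proof}

\section{Proof in Section~\ref{sec:strict}}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
By \eqref{eq:kappa}, $\kappa$ determines $\lambda$, so it suffices to count values of $\kappa_t$ and $\kappa_s$. The first count follows \citet{dpr}. We have
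\[
\psi(\kappa_t):=(1-\tau_t)\sum_jd_j
=\big(\sigma^2+\kappa_t^2\beta^\top\Sigma_tG_t^2\beta\big)\tau_t
-\kappa_t(1-\tau_t)\,\beta^\top\Sigma_t^2G_t^2\beta .
\]
This rational function can be written over the denominator $\prod_{i=1}^m(\sigma_i+\kappa_t)^4$, where the $\sigma_i$ are the distinct eigenvalues of $\Sigma_t$. It vanishes at infinity, so its numerator has degree at most $4m-1$. It is not identically zero: if $\beta\ne0$, then $\kappa_t\psi(\kappa_t)\to-\beta^\top\Sigma_t^2\beta<0$ as $\kappa_t\to\infty$, and if $\beta=0$, then $\psi=\sigma^2\tau_t>0$.

For the second count we use Laguerre's classical argument for the rule of signs. We claim that, for every integer $\ell\ge1$ and all coefficients $d_j$ not all zero, the function $H(\kappa)=\sum_jd_j(\tilde\sigma_j+\kappa)^{-\ell}$ has no more positive zeros than its nonzero coefficients have sign changes. Discard the zero terms. The claim is clear if there is no sign change. Otherwise, choose $\eta$ strictly between two adjacent $\tilde\sigma_j$ at which the sign changes. Then
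\[
\frac{d}{d\kappa}\big[(\eta+\kappa)^\ell H(\kappa)\big]
=\ell(\eta+\kappa)^{\ell-1}\sum_j\frac{d_j(\tilde\sigma_j-\eta)}{(\tilde\sigma_j+\kappa)^{\ell+1}},
\]
and the new coefficients have one fewer sign change. Rolle's theorem and induction on the number of sign changes prove the claim. Apply it to \eqref{eq:d} with $\ell=1$.
\end{proof}

\end{document}
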